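# On the Depth of Barren Plateaus in QAOA

Claude

*Autonomous unpublished manuscript*

## Abstract

For almost all graphs, the loss landscape of the Quantum Approximate Optimization Algorithm (QAOA) for MaxCut is known to be exponentially flat, provided the circuit is deep enough to form a 2-design. No polynomial bound on that depth was known.

We prove that on Erdős–Rényi graphs of any fixed density, one layer with two random angles has a **constant spectral gap**, independent of the number $n$ of qubits and of the order of the moment. The variance of the loss falls to $O(2^{-n})$ at **depth $\Theta(n)$**. We also show that $O(n)$ layers can prepare a maximum cut exactly. The proof first supplies extra "context" gates that isolate individual components, and then shows that this context can be dropped.

## 1 Introduction

QAOA (Farhi et al., 2014) alternates two fixed Hamiltonians and trains their evolution times. Its trainability is usually assessed through its dynamical Lie algebra. If the randomly initialized circuit is a 2-design on the corresponding group, the algebra determines the variance of the loss (Ragone et al., 2024; Fontana et al., 2024). An exponentially small variance is called a *barren plateau* (McClean et al., 2018). Mao et al. (2025) computed the algebra for almost all graphs and obtained variance $O(2^{-n})$.

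The 2-design hypothesis leaves open whether this describes circuits of feasible depth. A QAOA layer has only two parameters, each shared by all of its gates, while the group has dimension of order $4^n$. Results for circuits with independent random gates therefore do not apply. More generally, Hu et al. (2025) list both the speed of convergence to Haar randomness and the efficiency of compilation as open questions for globally controlled systems. We consider three questions.

**Q1:** Does QAOA form a design at polynomial depth, despite its shared parameters?

**Q2:** At what depth does the variance reach the scale predicted by the Lie algebra?

**Q3:** Does the landscape at that depth contain an optimal solution?

Our setting has a parallel in the study of *context-enhanced learning* by Zhu, Panigrahi and Arora (2025). Their translation task is also a cascade of invertible layers with shared parameters. They prove it hard to learn by treating binary layers as affine maps over $\mathbb F_2$ and following parities through the cascade. They then make it easy by supplying a context that fixes all components but one, so that invertibility isolates the remaining one. Finally they withdraw the context. Our proof has a similar outline, and we borrow their term. Here the context appears only in the analysis, and all our theorems concern unmodified QAOA.

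**Paper Overview:** Section 2 defines the circuit, the graphs and the context.

- Section 3 states the answers. Depth $O(nt)$ gives a $t$-design, the plateau is reached at depth $\Theta(n)$, and depth $O(n)$ suffices for an exact optimum.
- Section 4.1 shows that, with context, every admissible Pauli rotation takes a bounded number of gates.
- Sections 4.2 and 4.3 drop the context and deduce the spectral gap.

## 2 Setup

### 2.1 QAOA for MaxCut

Let $G=(V,E)$ be a graph on $V=\{1,\dots,n\}$ with at least one edge. Put

$$B=\sum_{v\in V}X_v,\qquad C=\sum_{uv\in E}Z_uZ_v,\qquad U_p=e^{-i\beta_pB}e^{-i\gamma_pC}\cdots e^{-i\beta_1B}e^{-i\gamma_1C}.$$

With the normalization of Mao et al. (2025), the loss is

$$\ell_p=\langle +^n|U_p^\dagger\,O\,U_p|+^n\rangle,\qquad O=C/\sqrt{|E|}.$$

Random angles are always independent and uniform on $[0,2\pi)$. We identify subsets of $V$ with vectors in $\mathbb F_2^V$.

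*Table 1. Notations.*

| Symbol | Meaning |
|---|---|
| $A$, $A_S$ | Adjacency matrix over $\mathbb F_2$, and its $S\times S$ block |
| $I_T$ | Projection onto the coordinates in $T$ |
| $N(r)$, $N[r]$ | Neighbors of $r$, without and with $r$ itself |
| $X^x$, $Z^z$ | $\prod_{v\in x}X_v$ and $\prod_{v\in z}Z_v$ |
| $\psi_y$ | The cut state $(\lvert y\rangle+X^V\lvert y\rangle)/\sqrt2$ |

### 2.2 Moment Operators

Let $\mathcal H_\pm$ be the eigenspaces of $X^V$. Both $B$ and $C$ preserve these spaces and are traceless on each. Hence

$$U_p\in\mathcal G:=SU(\mathcal H_+)\times SU(\mathcal H_-).$$

For $t\ge1$ let $\rho_t(U)=U^{\otimes t}\otimes\bar U^{\otimes t}$. Averaging $\rho_t$ over $\{e^{i\theta B}\}$, $\{e^{i\theta C}\}$ and $\mathcal G$ gives orthogonal projections $M_B$, $M_C$ and $M_{\mathcal G}$. They satisfy

$$\mathbb E\,\rho_t(U_p)-M_{\mathcal G}=(M_BM_C-M_{\mathcal G})^p. \tag{1}$$

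We call $U_p$ an *$\varepsilon$-approximate $t$-design* if its $t$-fold twirling channel is within $\varepsilon$, in diamond norm, of that of Haar measure on $\mathcal G$.

### 2.3 Good Graphs

Fix $m\ge6$. Let $u_0\in\mathbb F_2^V$ be the all-ones vector and $u_{j+1}=Au_j$. The level sets of $v\mapsto(u_1(v),\dots,u_m(v))$ are called *cells*. Define

$$S=\{v:\ u_1(v)=0,\ u_2(v)=1\}.$$

Thus $S$ consists of the even-degree vertices that have an odd number of odd-degree neighbors. It is a union of cells.

> **Definition 2.1 ($m$-good graph).** $G$ is *$m$-good* if the following hold.
>
> **(G1)** $S\ne\emptyset$, and no proper nonzero subspace of $\mathbb F_2^S$ is invariant under $A_S$ and all the $I_T$ for cells $T\subseteq S$.
>
> **(G2)** For each cell $T$, the $T\times(S\setminus T)$ block of $A$ has full row rank.
>
> **(G3)** Each vertex $r$ has a neighbor. Let $r'$ be its first neighbor, and split $V\setminus N[r]$, in order, into $m$ nearly equal blocks. For each block $J$ there is $Q\subseteq N(r)\setminus\{r'\}$ such that every vertex of $J\cup\{r,r'\}$ has an odd number of neighbors in $Q$.

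**Lemma 2.2.** *For each $q\in(0,1)$ there is $m$ such that $G(n,q)$ is $m$-good with probability $1-e^{-\Omega(n)}$.*

Taking $q=1/2$ covers all but an exponentially small fraction of labeled graphs. For an $m$-good graph, all implicit constants depend on $m$ alone.

### 2.4 Context-Enhanced QAOA

The *plain* gates are $e^{i\theta B}$ and $e^{i\theta C}$ for $\theta\in\mathbb R$. The *enhanced* gates are the plain gates together with the *masks* $X^x$, $x\subseteq S$. The masks are our context.

> **Definition 2.3.** Fix one of these gate sets. A unitary is *short* if, up to a phase, it is a product of $O(1)$ gates. A Hermitian operator $H$ is *available* if $e^{i\theta H}$ is short, uniformly in $\theta$.

## 3 Main Results

By Lemma 2.2, the statements about good graphs hold for $G(n,q)$ with probability $1-e^{-\Omega(n)}$, with constants depending only on $q$.

**Theorem 3.1 (Constant gap).** *For each $m$ there is $c>0$ such that, for every $m$-good graph and every $t\ge1$,*

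$$\|M_BM_C-M_{\mathcal G}\|\le1-c.$$

*Consequently $O(nt+\log(1/\varepsilon))$ layers give an $\varepsilon$-approximate $t$-design.*

This answers **Q1**. For constant $\varepsilon\le1$ and $t\le2^{n/2}$, the depth is optimal up to a factor $O(\log(nt))$ (Appendix E).

**Theorem 3.2 (Depth of the plateau).** *For every $m$-good graph and $p\ge1$,*

$$\Big|\operatorname{Var}\ell_p-\frac1{2^{n-1}+1}\Big|\le2^{n+1}(1-c)^p .$$

*For every graph with an edge, $\operatorname{Var}\ell_p\ge3^{-p}n^{-4}$, and each partial derivative of $\ell_p$ has mean square at most $n^4\operatorname{Var}\ell_p$.*

This answers **Q2** up to a constant factor. There is no barren plateau at depth $o(n)$. Beyond a constant multiple of $n$, the variance is $(1+o(1))2^{1-n}$.

**Theorem 3.3 (Exact compilation).** *Let $G$ be $m$-good.*

1. *Let $P\notin\{I,X^V\}$ be a Pauli string commuting with $X^V$. For every $\theta$, the unitary $e^{i\theta P}$ equals a QAOA circuit of depth $O(n)$, up to a phase.*
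2. *For every cut $y$, a QAOA circuit of depth $O(n)$ maps $|+^n\rangle$ to $\psi_y$, up to a phase. Its angles are multiples of $\pi/2^{k}$ for some $k=O(1)$.*

Taking $y$ to be a maximum cut answers **Q3**. The angles depend on $y$, so this is not an algorithm for MaxCut.

## 4 Mathematical Analysis

Throughout this section $G$ is $m$-good.

### 4.1 Isolating Components with Context

**Proposition 4.1 (cf. Appendix B).** *With enhanced gates, every Pauli string $P\notin\{I,X^V\}$ commuting with $X^V$ is available. Moreover, each $\psi_y$ is obtained from $|+^n\rangle$ by a short unitary whose angles are multiples of $\pi/2^{O(1)}$.*

**Informal proof:** Run a layer forward, and then run it backward with the signs of some terms flipped. The unflipped terms cancel. Masks let us choose the surviving terms, so we can rotate any set of vertices, or the edges between any two disjoint sets. In a dense graph, a bounded number of these operations reaches every admissible Pauli string.

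### 4.2 Dropping the Context

For a unit vector $\phi$ in the space of $\rho_t$, define

$$d_\phi(U)=\|\rho_t(U)\phi-\phi\|,\qquad \delta(\phi)=\sup_{U\text{ a plain gate}}d_\phi(U).$$

The function $d_\phi$ ignores phases and satisfies $d_\phi(UU')\le d_\phi(U)+d_\phi(U')$.

**Proposition 4.2 (cf. Appendix C).** *For every $x\subseteq S$:*

1. *$d_\phi(X^x)=O(\sqrt{\delta(\phi)})$ for all $t$ and all unit vectors $\phi$.*
2. *Up to a phase, $X^x$ is a product of $O(n)$ plain gates whose angles are multiples of $\pi/2^{O(1)}$.*

Theorem 3.3 follows by substituting part 2 into Proposition 4.1. Part 1 is what makes the gap constant: although a mask may take linearly many gates to implement, its bound has no dependence on $n$.

**Informal proof:** Certain short circuits act on Pauli strings by linear maps over $\mathbb F_2$. Decomposing $\phi$ under these strings gives a distribution on parities that is almost invariant under the transposed maps. By (G1), every nonzero parity can be moved step by step to one detected by the single short string $X^S$. A counting argument shows that an almost invariant distribution must give the detected parities a constant share of its nontrivial mass.

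### 4.3 From Rotations to the Gap

We use the following result. Appendix F recalls its short proof.

**Theorem 4.3 (Baer and Haah, 2026, Theorem 1.3(1)).** *Let $\rho$ be a finite-dimensional unitary representation of $SU(2^k)$, and let $M$ project onto its invariant vectors. For a uniform nonidentity Pauli string $P$ and a uniform angle $\theta$, we have $\|\mathbb E\,\rho(e^{i\theta P})-M\|\le15/16$.*

*Proof of the gap in Theorem 3.1.* Let $\phi$ be a unit vector with $M_{\mathcal G}\phi=0$, and put $\delta=\delta(\phi)\le2$. By Propositions 4.1 and 4.2,

$$d_\phi(e^{i\theta P})=O(\sqrt\delta)$$

for every $\theta$ and every $P$ as in Proposition 4.1.

Fix a vertex $r$. The operators $X_v$ and $Z_vZ_r$, for $v\ne r$, identify each of $\mathcal H_\pm$ with $n-1$ qubits. Let $P$ be a nonidentity Pauli string in these operators. Up to sign, both $P$ and $PX^V$ are covered by Proposition 4.1. The product $e^{i\theta P/2}e^{\pm i\theta PX^V/2}$ acts as $e^{i\theta P}$ on $\mathcal H_\pm$ and as the identity on $\mathcal H_\mp$.

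Let $M_\pm$ be the average of $\rho_t$ over the factor $SU(\mathcal H_\pm)$. Theorem 4.3 now gives $\|\phi-M_\pm\phi\|=O(\sqrt\delta)$. Since $M_{\mathcal G}=M_+M_-$,

$$1=\|\phi-M_+M_-\phi\|\le\|\phi-M_+\phi\|+\|\phi-M_-\phi\|=O(\sqrt\delta).$$

Hence $\delta(\phi)\ge\delta_0$ for some $\delta_0=\delta_0(m)>0$.

Finally, $M_BM_C-M_{\mathcal G}=M_B(M_C-M_{\mathcal G})$. So it suffices to bound $\|M_B\phi\|$ for unit vectors with $M_C\phi=\phi$ and $M_{\mathcal G}\phi=0$. Such a vector has $\delta_0\le\delta(\phi)\le2\|\phi-M_B\phi\|$. Therefore $\|M_B\phi\|^2\le1-\delta_0^2/4$. ∎

## 5 Related Works

### Lie algebras and barren plateaus

Larocca et al. (2022) and Ragone et al. (2024) bound the design depth in terms of the norm of a one-layer moment operator. Theorem 3.1 bounds that norm for QAOA. Kazi et al. (2024) classified the Lie algebras of the variant with independent angles.

The closest work is Mao et al. (2025), who show that sharing the angles leaves the algebra unchanged for $G(n,1/2)$. Splitting vertex sets by degree parity is their idea, and Lemma B.2 is a group-level version of it. Their procedure continues until the sets are singletons. We stop after boundedly many rounds and use Proposition 4.2 instead. Copp et al. (2026) argue that Lie-algebraic predictions do not describe shallow QAOA, which is consistent with our lower bound.

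### Spectral gaps of random circuits

Gaps for independent random gates were obtained by Brandão et al. (2016) and Chen et al. (2024). Baer and Haah (2026) made them constant, building on the Pauli rotation walk of Haah et al. (2024). Liu and Helsen (2026) and Anshu et al. (2026) construct bounded generating sets with constant gap for the Clifford and unitary groups. Those generators are designed for the purpose, whereas ours are dictated by the graph.

Lemma C.1 adapts the relative property (T) arguments of Burger (1991), Shalom (1999) and Kassabov (2007).

### Expressivity under global control

Lloyd (2018) proved universality of QAOA for engineered cost Hamiltonians. Raussendorf (2005) addressed single sites of a chain by inserting global Pauli pulses between Clifford steps, a device we use in Appendix C. The cancellation in Lemma B.1 is the usual spin echo. For the Gaussian Sherrington–Kirkpatrick model, a recent preprint (OpenAI, 2026) shows that QAOA approaches the optimal energy per spin, without a quantitative depth bound. Theorem 3.3 concerns exact optima and instance-dependent angles.

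## 6 Discussion, Limitations, and Future Work

For almost all graphs, the Lie-algebraic prediction for QAOA becomes valid at linear depth. At that depth the landscape is exponentially flat and also contains an exact optimum.

Our constants are far too weak for numerical predictions. We do not determine whether the variance is exponentially small at depth $\epsilon n$ for every $\epsilon>0$. The variance bounds concern angles drawn from a full period and do not rule out warm starts.

Our graphs are dense and irregular. A regular graph has $S=\emptyset$, so random regular graphs would need a different way of breaking symmetry. We leave this case open.

# Appendix

## A Overview of the Appendix and Common Notations

Appendices B and C prove Propositions 4.1 and 4.2. Appendix D proves Lemma 2.2. Appendix E derives the design and variance bounds, and Appendix F recalls the proof of Theorem 4.3.

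Write $\propto$ for equality up to a phase. The Pauli string $\propto X^xZ^z$ has *label* $(x,z)$. It commutes with $X^V$ exactly when $|z|$ is even. For $T\subseteq V$ and $F\subseteq E$, put

$$B_T=\sum_{v\in T}X_v,\qquad C_F=\sum_{uv\in F}Z_uZ_v,\qquad g_T=e^{i\pi B_T/4},\qquad h_F=e^{i\pi C_F/4}.$$

A set $T$ is *addressable* if $B_T$ is available. Let $\partial T$ be the set of edges with exactly one endpoint in $T$. For disjoint sets, $E(T,T')=\partial T\cap\partial T'$.

Conjugation by $e^{i\pi P/4}$ fixes a Pauli string $P'$ that commutes with $P$, and sends an anticommuting one to $iPP'$. So conjugation acts on labels by

$$g_T:(x,z)\mapsto(x+I_Tz,\ z),\qquad h_F:(x,z)\mapsto(x,\ z+\Lambda_Fx), \tag{2}$$

where $\Lambda_F$ is the Laplacian of $(V,F)$ modulo 2. In particular $\Lambda_E=A+I_{u_1}$.

## B Compilation with Context

### B.1 Useful lemmas

Each rule below increases word lengths by a bounded factor. Every construction uses a bounded number of them.

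**Lemma B.1.** *For either gate set:*

1. *If $T$ is addressable, then $X^T$ and $g_T$ are short.*
2. *If $X^x$ is short, then $Z^{\Lambda_Ex}$ is short.*
3. *If $T$ is addressable and $Z^z$ is short, then $T\cap z$ and $T\setminus z$ are addressable.*
4. *If $C_F$ is available and $X^T$ is short, then $C_{F\cap\partial T}$ is available.*
5. *A disjoint union of $O(1)$ addressable sets is addressable.*
6. *The conjugate of an available operator by a short unitary is available. In particular, if $P,P'$ are available anticommuting Pauli strings, then $iPP'$ is available.*

*Proof.* Part 1 uses $X^T\propto e^{i\pi B_T/2}$, and part 2 follows from (2). Parts 5 and 6 are immediate.

For parts 3 and 4, let $H=H_0+H_1$ with $H_0,H_1$ commuting. Suppose a Pauli string $P$ commutes with $H_0$ and anticommutes with $H_1$. Then

$$e^{i\theta H/2}\,P\,e^{-i\theta H/2}\,P=e^{i\theta H_1}.$$

So if $H$ is available and $P$ is short, both $H_1$ and $H_0$ are available. Apply this to $(H,P)=(B_T,Z^z)$ and to $(C_F,X^T)$. ∎

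These rules only negate or halve angles and introduce multiples of $\pi/4$. This accounts for all our claims about angles being multiples of $\pi/2^{O(1)}$.

**Lemma B.2.** *With plain gates, every cell is addressable. Moreover, $X^S$ is short, as is every member of*

$$\Gamma=\{g_T: T\subseteq S\text{ a cell}\}\cup\{g_S,\ h_E,\ h_{\partial u_1}\}.$$

*Proof.* The set $V$ is addressable and $Z^{u_1}\propto e^{i\pi C/2}$ is short. So both level sets of $u_1$ are addressable.

Suppose the level sets of $(u_1,\dots,u_j)$ are addressable. Then $u_j$ is addressable, so $Z^{\Lambda_Eu_j}$ is short. On each of these level sets, $\Lambda_Eu_j=u_{j+1}+I_{u_1}u_j$ differs from $u_{j+1}$ by a constant. Rule 3 therefore splits the set according to $u_{j+1}$.

By induction the cells are addressable. The remaining claims follow from rules 1, 4 and 5. ∎

### B.2 Proof of Proposition 4.1

We now use enhanced gates.

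**Step 1: Every set is addressable.** Let $W$ be a subset of a cell $T$. By (G2) there is $x\subseteq S\setminus T$ with $T\cap Ax=W$. Since $x$ avoids $T$, also $T\cap\Lambda_Ex=W$. The mask $X^x$ is a gate, so rules 2 and 3 make $W$ addressable.

By rule 5 every subset of $V$ is addressable. By rule 4, $C_{E(T,T')}$ is available for all disjoint $T,T'$.

**Step 2: $Z^z$ is available for every nonempty even $z$.** Fix a vertex $r$. Call an even set $z$ *reachable* if some short diagonal unitary conjugates $X_r$ to $X_rZ^z$, up to a phase. We use three facts.

- A sum of $O(1)$ reachable sets is reachable, by composing the diagonal unitaries.
- Every even subset $z$ of $N[r]$ is reachable, using $h_{E(\{r\},z\setminus\{r\})}$.
- An even set $z\ni r$ is reachable if and only if $Z^z$ is available. If it is available, conjugate $X_r$ by $e^{i\pi Z^z/4}$. If $z$ is reachable, apply rule 6 to the anticommuting strings with labels $(\{r\},0)$ and $(\{r\},z)$.

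Take a block $J$ and its set $Q$ from (G3). The size of $Q$ is odd, since $r$ is adjacent to all of $Q$. So $Z^{Q\cup\{r\}}$ is available. Its conjugate by $g_Q$ has label $(Q,Q\cup\{r\})$ and anticommutes with it. Hence $X^Q$ is available.

Given $W_0\subseteq J$, let $W$ be whichever of $W_0\cup\{r\}$ and $W_0\cup\{r,r'\}$ has odd size. Every vertex of $W$ has an odd number of neighbors in $Q$. Conjugating $X^Q$ by $h_{E(Q,W)}$ thus gives the label $(Q,W\cup Q')$ for some $Q'\subseteq Q$.

Every vector in the image of a Laplacian is even, so $|Q'|$ is odd. The new string therefore anticommutes with $X^Q$, and $Z^{W\cup Q'}$ is available. The set $W\cup Q'$ contains $r$, so it is reachable. Outside $N[r]$ it agrees with $W_0$.

Now let $z$ be even. Summing over the $m$ blocks gives a reachable set that agrees with $z$ outside $N[r]$. The difference is an even subset of $N[r]$, so $z$ is reachable. Choosing $r\in z$ completes this step.

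**Step 3: All admissible labels.** First let $x\notin\{\emptyset,V\}$ and let $z$ be even. Pick $u\in x$ and $v\notin x$. Let $z'$ be whichever of $x$ and $x\cup\{v\}$ is even. Conjugating $Z^{z'}$ by $g_x$ makes the label $(x,z')$ available.

If $x\cdot(z+z')=1$, multiply by $Z^{z+z'}$ using rule 6. Otherwise multiply first by $Z_uZ_v$ and then by $Z^{z+z'+\{u,v\}}$. Each factor anticommutes with the current string, so $(x,z)$ is available.

The remaining labels have $x\in\{\emptyset,V\}$ and $z\ne\emptyset$. Conjugating by $g_{\{v\}}$ for some $v\in z$ reduces them to the previous case.

**Step 4: Cut states.** Fix $r$ and consider separately the two branches $Z_r=\pm1$ of $|+^n\rangle$.

Suppose that in a branch the qubits of $Q$ are in a computational basis state, those of $J$ are in $|+\rangle$, and each vertex of $J$ has an odd number of neighbors in $Q$. Then $h_{E(Q,J)}$ applies $e^{i\pi k_vZ/4}$ to each $v\in J$, with $k_v$ odd. This produces a $Y$-eigenstate, which $g_J$ turns into a $Z$-eigenstate.

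Apply this first to $(Q,J)=(\{r\},N(r))$ and then to the $m$ pairs from (G3). Each branch ends in a basis state. The total state is still fixed by $X^V$, so it is some $\psi_{y'}$ up to a phase. The short unitary $X^{y+y'}$ maps it to $\psi_y$. ∎

## C Dropping the Context

### C.1 Following parities

For a matrix $R$ on $\mathbb F_2^S$, define two involutions of $\mathbb F_2^S\times\mathbb F_2^S$:

$$\sigma_R(a,b)=(a+Rb,\ b),\qquad\tau_R(a,b)=(a,\ b+Ra).$$

Let $\Sigma$ consist of $\tau_{I_T}$ for cells $T\subseteq S$, together with $\tau_I$, $\sigma_{A_S}$ and $\sigma_I$. Let $e\in\mathbb F_2^S$ be the all-ones vector. We write $\mathrm{TV}$ for total variation distance.

**Lemma C.1.** *Let $\nu$ be a probability measure on $\mathbb F_2^S\times\mathbb F_2^S$ with $\mathrm{TV}(\sigma_*\nu,\nu)\le\eta$ for all $\sigma\in\Sigma$. Then*

$$\nu\big((a,b)\ne0\big)=O\big(\eta+\nu(e\cdot a=1)\big).$$

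*Proof.* Let $\mathcal R$ consist of $A_S$ and the $I_T$ for cells $T\subseteq S$. The map $\tau_I\sigma_I\tau_I$ swaps $a$ and $b$. Conjugating by it shows that $\sigma_R$ and $\tau_R$ move $\nu$ by at most $7\eta$ for every $R\in\mathcal R$.

Let $\operatorname{lev}(a)$ be the least $j\ge0$ such that $e\cdot R_1\cdots R_ja=1$ for some $R_1,\dots,R_j\in\mathcal R$. Put $\operatorname{lev}(0)=\infty$. This function has three properties.

- It is finite for $a\neq0$, by (G1).
- Each set $\{\operatorname{lev}\ge j\}$ is a subspace. So if $a$ and $b$ have different levels, $a+b$ has the smaller one.
- If $0<\operatorname{lev}(a)<\infty$, we can fix $R(a)\in\mathcal R$ with $\operatorname{lev}(R(a)a)<\operatorname{lev}(a)$.

Let $\Omega_0$ be the set of pairs in which $a$ or $b$ has level $0$. Using the swap, $\nu(\Omega_0)\le2\nu(e\cdot a=1)+3\eta$. Divide the other nonzero pairs into $\Omega_<$, $\Omega_=$ and $\Omega_>$ by comparing $\operatorname{lev}(a)$ with $\operatorname{lev}(b)$.

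The map $(a,b)\mapsto(a,b+R(a)a)$ sends $\Omega_<\cup\Omega_=$ into $\Omega_>\cup\Omega_0$. It is injective because it retains $a$. On each of $|\mathcal R|=O(1)$ pieces it agrees with one $\tau_R$. Hence

$$\nu(\Omega_<)+\nu(\Omega_=)\le\nu(\Omega_>)+\nu(\Omega_0)+O(\eta).$$

The same inequality holds with $<$ and $>$ exchanged. Adding the two gives $\nu(\Omega_=)\le\nu(\Omega_0)+O(\eta)$.

Finally, $\tau_I$ maps $\Omega_<$ into $\Omega_=$, and $\sigma_I$ maps $\Omega_>$ into $\Omega_=$. The four sets therefore have total mass at most $4\nu(\Omega_0)+O(\eta)$. ∎

We next relate $\Sigma$ to $\Gamma$. By (2), $\Gamma$ preserves the group of labels $\mathcal N=\mathbb F_2^S\times\mathbb F_2^V$. Write a linear functional on $\mathcal N$ as

$$(x,z)\mapsto a\cdot x+b\cdot z_S+w\cdot z_{V\setminus S}.$$

The $S\times S$ block of $\Lambda_E$ is $A_S$, because vertices of $S$ have even degree. The $S\times S$ block of $\Lambda_{\partial u_1}$ is $I$, because $S$ avoids $u_1$ and each of its vertices has an odd number of neighbors in $u_1$. So the transposes of the maps (2) leave $w$ unchanged and act on $(a,b)$ as follows.

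| Gate | Action on $(a,b)$ |
|---|---|
| $g_T$, $g_S$ | $\tau_{I_T}$, $\tau_I$ respectively |
| $h_E$ | $\sigma_{A_S}$, followed by a translation depending only on $w$ |
| $h_{\partial u_1}$ | $\sigma_I$, followed by a translation depending only on $w$ |

The translations vanish when $w=0$.

### C.2 Proof of Proposition 4.2(1)

Put $\delta=\delta(\phi)$. Phases cancel in $\rho_t$, so $(x,z)\mapsto\rho_t(X^xZ^z)$ is a representation of the abelian group $\mathcal N$. Let $\mu(a,b,w)$ be the squared norm of the component of $\phi$ in the corresponding joint eigenspace. For $x\subseteq S$,

$$d_\phi(X^x)^2=4\,\mu(a\cdot x=1). \tag{3}$$

For $\kappa\in\Gamma$, the operator $\rho_t(\kappa)$ permutes the eigenspaces according to the table. By Cauchy–Schwarz, the measures associated with two unit vectors have total variation distance at most the distance between the vectors. So, by Lemma B.2, each map in the table moves $\mu$ by at most $d_\phi(\kappa)=O(\delta)$. Since $X^S$ is short, (3) also gives $\mu(e\cdot a=1)=O(\delta)$.

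To remove the translations, sample $w$ from its marginal. Then sample $(a,b)$ and $(a',b')$ independently from the conditional law $\mu_w$. Let $\nu$ be the law of $(a+a',b+b')$.

Apply a map from the table to both samples. Since $w$ is unchanged, their joint law moves by at most twice as much as $\mu$ does. The translations cancel in the sum. Thus $\nu$ satisfies Lemma C.1 with $\eta=O(\delta)$. Also $\nu(e\cdot a=1)\le2\mu(e\cdot a=1)=O(\delta)$. We conclude that $\nu(0)\ge1-O(\delta)$.

For each $w$ choose a most likely pair $\xi_w$ under $\mu_w$, and let $\mathcal M=\{(\xi_w,w)\}$. Then

$$\mu(\mathcal M)\ge\mathbb E_w\sum_\xi\mu_w(\xi)^2=\nu(0)\ge1-O(\delta).$$

Hence $\mathcal M\cap\tau_I\mathcal M$ also has mass at least $1-O(\delta)$. The set $\mathcal M$ has only one point for each $w$, so every point of this intersection is fixed by $\tau_I$. Such a point has $a=0$. Therefore $\mu(a\ne0)=O(\delta)$, and (3) finishes the proof. ∎

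### C.3 Proof of Proposition 4.2(2)

Consider the walk on $\mathbb F_2^S\times\mathbb F_2^S$ that stays put with probability $1/2$ and otherwise applies a uniform element of $\Sigma$. Its transition matrix is symmetric and positive semidefinite. Let $K$ be its principal submatrix on

$$\Omega'=\{(a,b)\ne0:\ e\cdot a=0\}.$$

For a real unit vector $f$ supported on $\Omega'$,

$$1-\langle f,Kf\rangle=\frac1{4|\Sigma|}\sum_{\sigma\in\Sigma}\|f\circ\sigma-f\|^2.$$

Lemma C.1 applied to $\nu=f^2$ gives $\max_\sigma\|f\circ\sigma-f\|=\Omega(1)$. Hence $\|K\|\le1-c'$ for some $c'=c'(m)>0$.

Each $\kappa\in\Gamma$ induces a linear map $\bar\kappa$ on the truncated labels $(x,z_S)$. Its transpose is the corresponding element of $\Sigma$. Draw $\kappa_1,\dots,\kappa_L\in\Gamma\cup\{I\}$ independently, according to the steps of the walk, and put

$$s_j=\bar\kappa_1\cdots\bar\kappa_j(e,0),\qquad0\le j\le L.$$

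A nonzero functional annihilates all the $s_j$ exactly when the walk started from it remains in $\Omega'$ through time $L$. The expected number of such functionals is $\mathbf 1^\top K^L\mathbf 1\le4^n(1-c')^L$. For some $L=O(n)$ this is less than $1$. Fix a sequence for which the $s_j$ span the whole space.

Choose bits $\epsilon_j$ with $\sum_j\epsilon_js_j=(0,x)$. The word

$$(X^S)^{\epsilon_0}\,\kappa_1(X^S)^{\epsilon_1}\cdots\kappa_L(X^S)^{\epsilon_L}\,(\kappa_1\cdots\kappa_L)^\dagger$$

uses $O(n)$ plain gates. It is a product of conjugates of $X^S$ whose truncated labels sum to $(0,x)$. So it is proportional to $Z^z$ for some $z$ with $z\cap S=x$. Then $g_SZ^zg_S^\dagger Z^z\propto X^x$. ∎

## D Random Graphs Are Good

We prove Lemma 2.2. Let $\lambda=\max(q,1-q)$. Independent Bernoulli($q$) variables satisfy $k$ independent affine equations over $\mathbb F_2$ with probability at most $\lambda^k$. This standard bound, due to Odlyzko, follows by conditioning on the non-pivot variables. We take $m$ sufficiently large in terms of $q$.

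The cells depend on the graph, and the next lemma controls this dependence. Given vectors $y_0,\dots,y_{j-1}$, the *pattern* of $v$ is $(y_0(v),\dots,y_{j-1}(v))\in\mathbb F_2^j$.

**Lemma D.1.** *Fix $1\le j\le m$, vectors $y_0=u_0,y_1,\dots,y_j$, and $R\subseteq V$. Suppose $j$ linearly independent patterns each occur on at least $\sqrt n$ vertices outside $R$. Then, conditionally on any value of $G[R]$,*

$$\Pr[u_1=y_1,\dots,u_j=y_j]\le2^{-jn+O(\sqrt n)}.$$

*Proof.* The event says that $Ay_i=y_{i+1}$ for $0\le i<j$. Choose sets $W_1,\dots,W_j$ outside $R$, each of size $\lceil\sqrt n\rceil$, carrying the independent patterns $\omega_1,\dots,\omega_j$. Let $W$ be their union. Condition on all edges except those between $W$ and $V\setminus W$. For $v\notin W$,

$$\big((Ay_i)(v)\big)_{i<j}=\text{constant}+\sum_l|N(v)\cap W_l|\,\omega_l .$$

So the event prescribes $j(n-|W|)$ independent parities. Each takes its prescribed value with probability at most $(1+|1-2q|^{\sqrt n})/2$. ∎

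**Balanced cells.** Call $(y_1,\dots,y_j)$ *balanced* if each of its $2^j$ level sets has size within $10\%$ of $n/2^j$. Prefixes of balanced tuples are balanced. By Chernoff's bound, at most $2^{jn}e^{-\Omega(n)}$ tuples are unbalanced. If the first $j-1$ vectors are balanced, Lemma D.1 applies with $R=\emptyset$. By induction on $j$, the tuple $(u_1,\dots,u_m)$ is balanced with probability $1-e^{-\Omega(n)}$.

**Reduction to fixed cells.** Fix a balanced tuple $(y_1,\dots,y_m)$, its set $S$, and one of its cells $T$. The values of $(y_1,\dots,y_{m-1})$ that do not begin with $(0,1)$ make up three quarters of $\mathbb F_2^{m-1}$. They lie in no affine hyperplane, so they give $m$ independent patterns. Each such value is carried by two cells outside $S$, at most one of which is $T$. Thus Lemma D.1 applies with $j=m$ and $R=S\cup T$.

There are at most $2^{mn}$ tuples. It therefore suffices to show that (G1), and (G2) for $T$, fail with probability $e^{-\Omega(n)}$ when the cells are fixed and balanced. Both events depend only on $G[S\cup T]$, so summing over tuples loses a factor of only $2^{O(\sqrt n)}$.

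Put $s=|S|\ge0.225n$, and let $b=1.1n/2^m$, which bounds the cell sizes.

**Proof of (G1).** Suppose $\mathcal W$ is a proper nonzero invariant subspace. All the matrices are symmetric, so $\mathcal W^\perp$ is invariant too. We may therefore assume $k=\dim\mathcal W\le s/2$.

Invariance under the $I_T$ gives a basis of $\mathcal W$ in which each vector is supported in one cell. There are thus at most $2^{(m+b)k}$ candidates.

For a fixed candidate, choose $\mathcal W_1\subseteq\mathcal W$ of dimension $\lceil k/2\rceil$. Choose $\mathcal W_2\subseteq\mathcal W^\perp$ meeting $\mathcal W_1$ trivially, of dimension at least $s-k-\lceil k/2\rceil$. For large $n$ this is at least $n/20$.

Invariance under $A_S$ requires $x_2^\top A_Sx_1=0$ for basis vectors $x_1$ of $\mathcal W_1$ and $x_2$ of $\mathcal W_2$. These equations in the edge indicators are independent. Indeed, adjacency matrices are exactly the alternating forms, and an alternating form can be prescribed freely on unordered pairs from a linearly independent set. The failure probability is at most

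$$\sum_{k\ge1}\big(2^{m+b}\lambda^{n/40}\big)^k=e^{-\Omega(n)}.$$

**Proof of (G2).** The block has independent entries, at most $b$ rows and at least $n/5$ columns. A union bound over nonzero combinations of rows gives failure probability at most $2^b\lambda^{n/5}=e^{-\Omega(n)}$.

**Proof of (G3).** This property does not involve the cells. Fix $r$ and expose its edges. With probability $1-e^{-\Omega(n)}$ it has at least $qn/2$ neighbors.

For a block $J$, take the submatrix of $A$ with rows $J\cup\{r,r'\}$ and columns $N(r)\setminus\{r'\}$. Row $r$ is all ones, and the other entries are independent and unexposed. The rows are dependent with probability at most

$$2^{\lceil n/m\rceil+2}\lambda^{qn/2-1}=e^{-\Omega(n)}.$$

If they are independent, some set $Q$ of columns sums to the all-ones vector. A union bound over $r$ and $J$ completes the proof of Lemma 2.2. ∎

## E Design and Variance Bounds

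### E.1 Design depth

For a linear map on $N\times N$ matrices, the diamond norm is at most $N$ times the norm induced by the Hilbert–Schmidt norm. By (1), the design error is therefore at most $2^{nt}(1-c)^p$. This completes Theorem 3.1.

For the lower bound, the operators $(e^{-i\beta B})^{\otimes t}$ and $(e^{-i\gamma C})^{\otimes t}$ are combinations of at most $nt+1$ and $|E|t+1$ fixed projections, respectively. So all the states $(U_p|+^n\rangle)^{\otimes t}$ lie in one subspace of dimension at most $((nt+1)(|E|t+1))^p$.

The Haar average is maximally mixed on the symmetric subspace of $\mathcal H_+^{\otimes t}$, whose dimension is at least $(2^{n-1}/t)^t$. Error at most $1$ requires the first dimension to be at least half the second. For $t\le2^{n/2}$ this gives $p=\Omega(nt/\log(nt))$.

### E.2 Proof of Theorem 3.2

**Convergence.** Let $D=2^{n-1}$. Under Haar measure on $\mathcal G$, the output state is uniform in $\mathcal H_+$. On that space $\operatorname{Tr}O=0$ and $\operatorname{Tr}O^2=D$. So the Haar loss has mean $0$ and second moment $D/(D(D+1))=1/(D+1)$.

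The Hilbert–Schmidt norm of $O$ is $2^{n/2}$, and that of a pure state is $1$. Equation (1) with $t=1,2$ gives

$$|\mathbb E\,\ell_p|\le2^{n/2}(1-c)^p,\qquad\Big|\mathbb E\,\ell_p^2-\frac1{D+1}\Big|\le2^n(1-c)^p.$$

The first claim follows.

**Derivatives.** The loss is a trigonometric polynomial whose frequencies in each angle are at most $n^2$ in absolute value. Parseval's identity gives the bound on partial derivatives.

**Lower bound.** Since $e^{i\beta X}Ze^{-i\beta X}=Z\cos2\beta+Y\sin2\beta$, the loss has only the frequencies $0,\pm4$ in its last angle $\beta_p$. At $\beta_p=0$ it equals $\ell_{p-1}$, because $O$ commutes with $C$.

A trigonometric polynomial $f$ with three terms satisfies $|f(0)|^2\le3\,\mathbb E|f|^2$. Apply this to $\ell_p-\mathbb E\,\ell_p$ as a function of $\beta_p$, and average over the other angles. We obtain

$$\operatorname{Var}\ell_p\ge\tfrac13\,\mathbb E(\ell_{p-1}-\mathbb E\,\ell_p)^2\ge\tfrac13\operatorname{Var}\ell_{p-1}.$$

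It remains to treat $p=1$. The vector $C|+^n\rangle$ has squared norm $|E|$ and is an eigenvector of $B$ with eigenvalue $n-4$. Hence

$$\partial_\beta\partial_\gamma\ell_1(0,0)=-\langle+^n|[C,[B,O]]|+^n\rangle=8\sqrt{|E|}.$$

The function $\ell_1$ has at most $3(2|E|+1)\le9|E|$ Fourier terms. Their frequencies are at most $4$ in $\beta$ and $2|E|$ in $\gamma$. By Cauchy–Schwarz,

$$8\sqrt{|E|}\le8|E|\sqrt{9|E|\operatorname{Var}\ell_1}.$$

Thus $\operatorname{Var}\ell_p\ge3^{1-p}/(9|E|^2)\ge3^{-p}n^{-4}$. ∎

## F The Pauli Rotation Gap

For completeness we recall Baer and Haah's triangle-counting proof of Theorem 4.3. Let $\Pi_P=I-\mathbb E_\theta\,\rho(e^{i\theta P})$ and $H=\sum_{P\ne I}\Pi_P$. The kernel of $H$ is the space of invariant vectors. If $P$ and $P'$ commute, then $\Pi_P\Pi_{P'}\succeq0$.

Each anticommuting pair lies in one triangle $\Delta=\{P,P',\pm iPP'\}$, and each $P$ lies in $4^{k-1}$ triangles. A triangle generates a copy of $SU(2)$. Put $H_\Delta=\sum_{P\in\Delta}\Pi_P$.

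In half-integer spin, $H_\Delta=3I$. In integer spin $j\ge1$, each of the three axes has one fixed line. Unit vectors on these lines can be chosen with all pairwise inner products equal to the value at $0$ of the $j$th Legendre polynomial. This value lies in $[-1/2,3/8]$, so their Gram matrix has norm at most $7/4$.

Thus every nonzero eigenvalue of $H_\Delta$ is at least $5/4$, and

$$H^2\succeq H+\sum_\Delta(H_\Delta^2-H_\Delta)\succeq H+\tfrac14\sum_\Delta H_\Delta=(1+4^{k-2})H .$$

So the nonzero eigenvalues of $H/(4^k-1)$ lie in $[1/16,1]$, which is the assertion. ∎
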